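# Reasoning about Preference on Infinite Plays with and without Finite Systems of Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Guelev's extension of branching time logic with past by two operators which state that all, respectively none, of the plays of one kind are worse than the plays of another. We allow both operators to occur together and to be nested. For preferences which are arbitrary strict partial orders, we give five axiom schemata and a witness rule which are sound and complete relative to CTL\* with past, and likewise relative to ATL\* with past. We show that restricting preferences to finitely many LTL-definable objectives gives a different logic, contrary to an earlier claim. For the CTL\*-based language without propositional quantifiers, satisfiability in each of the two logics is 2EXPTIME-complete. In the second logic, neither the objectives nor their number need to be given, and one further rule, with a size condition, yields relative completeness.

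**keywords:** preference, ordered objectives, branching time, relative completeness, satisfiability.

## Introduction

In [Gue20], Guelev added a temporal form $<_i$ of von Wright's preference operator [vW63] to CTL\* with past, in order to write solution concepts for concurrent games. The formula $\alpha<_i\beta$ states that every $\alpha$-continuation of the current play is worse for player $i$ than every $\beta$-continuation. A companion operator, written $\nless_i$ here, states that no such pair of continuations is so related.

If the preferences are described by a *given* finite ordered list of LTL objectives, then both operators can be eliminated [Gue20, Theorem 5]. The closest later work, [Gue25], extends this elimination to quantified CTL\* and to ATL\* with strategy contexts, under the same assumption.

For preferences which are not given, Theorems 6 and 7 of [Gue20] announce that formulas which are consistent with certain axioms P1–P8 are satisfiable, even with finitely many objectives. These statements exclude $\nless_i$ and admit only linear time operands. The introduction of [Gue20] infers that finitely many objectives suffice for every satisfiable formula. However, P8 is not sound, and that conclusion is false, as we show in Section 2. Hence there are two logics to be determined. We prove the following about them, with both operators present and arbitrary nesting.

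- For arbitrary preferences, we give a system which is sound and complete relative to CTL\* or ATL\* with past (Theorem 5).
- For the CTL\*-based language, satisfiability with arbitrary preferences is 2EXPTIME-complete, and finite game models suffice (Theorem 10).
- For the same language, satisfiability with *some* finite system of objectives is 2EXPTIME-complete too (Theorem 11). This leads to an axiomatisation of the second logic (Corollary 12).

Theorem 11 is a boundedness result. Our algorithm never guesses the objectives. It checks a chain condition along single plays, and we prove that this condition lets the preferences be collapsed to finitely many classes. With propositional quantifiers added, both satisfiability problems become undecidable (Proposition 13).

## 1 Preliminaries

**Concurrent Game Models** We fix a finite set of players $\Sigma\ni 1$ and a countably infinite set $AP$ of atoms. A CGM is a tuple $M=\langle W,w_I,\langle Act_i:i\in\Sigma\rangle,o,V\rangle$ of states, an initial state, nonempty sets of actions, an outcome function and a valuation. It need not be finite. Plays are the sequences of states from $w_I$ which are consistent with $o$.

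We use $u,v,w$ for finite plays and $x,y$ for infinite ones. We write $\sqsubseteq$ for the prefix order, $x|k$ for the prefix of $x$ with $k$ moves, and $R(v)$ for the set of the infinite continuations of $v$. By unwinding $M$, we may let valuations depend on whole finite plays.

A *model* is a CGM with a strict partial order $<_i$ on the infinite plays for every $i\in\Sigma$. Two plays are *indiscernible* for $i$ if they have the same plays $<_i$-below them and the same plays $<_i$-above them. A model has *finite index* if every player has finitely many indiscernibility classes. It has a *finite system of objectives* if, moreover, every class is defined by an LTL formula over $AP$.

**The language** State formulas $\varphi$ and path formulas $\alpha$ of $\mathrm{ATL}^*_<$ are given by

$$\varphi::=\bot\mid p\mid\varphi\Rightarrow\varphi\mid\langle\!\langle\Gamma\rangle\!\rangle\alpha\mid\alpha\prec_i\alpha\mid\alpha\nprec_i\alpha,$$
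$$\alpha::=\varphi\mid\alpha\Rightarrow\alpha\mid\bigcirc\alpha\mid\alpha\,\mathsf U\,\alpha\mid\ominus\alpha\mid\alpha\,\mathsf S\,\alpha .$$

State formulas are evaluated at finite plays. We write $x,v\models\alpha$ if $\alpha$ holds on $x$ at the last position of $v\sqsubseteq x$. The temporal operators are those of LTL with past (PLTL), and $\langle\!\langle\Gamma\rangle\!\rangle$ has its perfect recall meaning [AHK02]. Furthermore,

- $v\models\alpha\prec_i\beta$ iff $x<_iy$ for *all* $x,y\in R(v)$ such that $x,v\models\alpha$ and $y,v\models\beta$;
- $v\models\alpha\nprec_i\beta$ iff $x<_iy$ for *no* such $x,y$.

Note that $\nprec_i$ is not the negation of $\prec_i$. In [Gue20] operands are evaluated one step later. Thus $\alpha<_i\beta$ is $\bigcirc\alpha\prec_i\bigcirc\beta$, and $\alpha\prec_i\beta$ is equivalent to $\ominus\alpha<_i\ominus\beta$. The same holds for $\nless_i$ and $\nprec_i$.

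$\mathrm{CTL}^*_<$ is the sublanguage whose only path quantifiers are $\forall=\langle\!\langle\emptyset\rangle\!\rangle$ and its dual $\exists$. A state formula is *satisfiable* if it holds at some finite play of some model, and *valid* if its negation is not satisfiable. The formula $\mathsf G\varphi=\forall\boxminus\forall\Box\varphi$ states that $\varphi$ holds at all finite plays.

Below $\sigma$ is one of $\prec_i,\nprec_i$, and $\bar\sigma$ is the other. We drop $i$ when it is fixed.

**Types** Let $Cl$ be a finite set of formulas which is closed under subformulas. A *type* is a subset $t$ of $Cl$. We identify it with the conjunction of its members and the negations of the other members of $Cl$. We put $tp_v(x)=\{\alpha\in Cl:x,v\models\alpha\}$.

**Lemma 1** *If $u\sqsubseteq v$, $x,y\in R(v)$ and $tp_v(x)=tp_v(y)$, then $tp_u(x)=tp_u(y)$.*

**Proof:** By induction on $\alpha\in Cl$, $x$ and $y$ agree on $\alpha$ at every $u\sqsubseteq v$. For $u=v$ this is assumed, so let $u\ne v$. State formulas depend only on $u$. The clauses for $\Rightarrow,\bigcirc,\ominus,\mathsf S$ refer to the operands at prefixes of $v$. The value of an $\mathsf U$-formula at $u$ is determined by its value at $v$ and those of its operands between $u$ and $v$. ⊣

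## 2 Axioms for $\prec_i$ and $\nprec_i$

Axiom P8 of [Gue20] is

$$\Big(\bigvee_k g_k\wedge\bigcirc\alpha_k\Big)<\Big(\bigvee_k g_k\wedge\bigcirc\beta_k\Big)\ \Leftrightarrow\ \forall\bigcirc\bigvee_k\big(g_k\wedge(\alpha_k<\beta_k)\big),$$

where the $g_k$ list the valuations of the atoms. Its right side does not compare plays which diverge at the next step. Take $g_0=p$, $g_1=\neg p$, $\alpha_0=\beta_1=\top$ and $\alpha_1=\beta_0=\bot$. Then the right side is valid, whereas the left side amounts to $p<\neg p$, which is not.

**Example 2** The formula

$$p\wedge\forall\Box\big(p\Rightarrow\exists\bigcirc p\wedge\exists\bigcirc\neg p\wedge(\neg p<(p\wedge\bigcirc\neg p))\big)$$

belongs to the language of [Gue20, Theorem 7]. To satisfy it, take a $p$-state $s$ with moves to itself and to a $\neg p$-sink $t$, and put $s^nt^\omega<s^mt^\omega$ iff $n<m$. In any model of it, the plays which leave a fixed $p$-path for $\neg p$ at successive steps form an infinite chain. Hence it has no model of finite index.

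Long chains are not the only obstacle. The formula

$$p\wedge\forall\Box\big(p\Rightarrow\exists\bigcirc p\wedge\exists\bigcirc a\wedge\exists\bigcirc b\wedge(a<b)\wedge(a\nless p)\big)$$

is satisfied using two sinks $t_a,t_b$ and just the pairs $s^nt_a^\omega<s^nt_b^\omega$. Every model of it has plays $x_n<y_n$ such that $x_n<y_m$ fails for all $m>n$. The $y_n$ are therefore pairwise discernible.

**The system** Let $\alpha\lhd\beta$ abbreviate $\neg(\alpha\nprec\beta)$, and let $\alpha\unlhd\beta$ abbreviate $(\alpha\lhd\beta)\vee\exists(\alpha\wedge\beta)$. These state that some $\alpha$-play is below, respectively below or equal to, some $\beta$-play. For every player we adopt

$$\begin{array}{ll}
\text{(A1)}&(\alpha\prec\beta)\Rightarrow\neg(\beta\unlhd\alpha)\\
\text{(A2)}&(\alpha\prec\beta)\wedge(\beta\unlhd\gamma)\wedge(\gamma\prec\delta)\Rightarrow(\alpha\prec\delta)\\
\text{(A3)}&(\alpha\unlhd\beta)\wedge(\beta\prec\gamma)\wedge(\gamma\unlhd\delta)\Rightarrow(\alpha\lhd\delta)\\
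\text{(A4)}&(\alpha\,\sigma\,\beta)\wedge\forall(\gamma\Rightarrow\alpha)\wedge\forall(\delta\Rightarrow\beta)\Rightarrow(\gamma\,\sigma\,\delta)\\
\text{(A5)}&(\alpha\,\sigma\,\beta)\Rightarrow\forall\bigcirc(\ominus\alpha\ \sigma\ \ominus\beta)
\end{array}$$

A4 is P1 of [Gue20], and A1, A2 and A5 are variants of its P3, P4 and P6.

Given distinct atoms $p,q,r$, let $\hat p=\bigcirc(p\wedge\bigcirc\Box r)$ and $\hat q=\bigcirc(q\wedge\bigcirc\Box r)$. For $\chi=\alpha\,\sigma\,\beta$ put

$$\mathrm{Wit}(\chi)\ =\ \neg\chi\Rightarrow\exists(\alpha\wedge\hat p)\wedge\exists(\beta\wedge\hat q)\wedge(\hat p\ \bar\sigma\ \hat q).$$

The *witness rule* is:

(W) From $\mathsf G\,\mathrm{Wit}(\chi)\Rightarrow\varphi$ infer $\varphi$, provided that $p,q,r$ occur in neither $\chi$ nor $\varphi$.

The *base logic* is ATL\* or CTL\* with past, according to the language considered. We write $\vdash$ for derivability from A1–A5 and the valid formulas of the base logic, with state formulas substituted for atoms. The rules are modus ponens, $\varphi/\mathsf G\varphi$, and W.

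**Lemma 3** *Derivable formulas are valid. The rules also preserve validity on the models of finite index.*

**Proof:** A1–A3 follow from irreflexivity and transitivity. A4 and A5 hold because they restrict the sets being compared. Substitution instances of base validities are valid by unwinding. Only W needs an argument.

Let $\varphi$ fail somewhere in $M$. Form $M'$ by letting player 1 choose a tag from $\{0,1,2\}$ along with every action. The tag is stored in the next state and has no other effect. Let $\pi$ erase the tags, and put $x<_iy$ iff $\pi x<_i\pi y$. This preserves finite index.

By induction, all formulas are invariant under $\pi$. For the preference operators this holds because $\pi$ maps $R(v)$ onto $R(\pi v)$. For $\langle\!\langle\Gamma\rangle\!\rangle$, a profile $s$ in $M$ gives the profile $s\circ\pi$, with tag 0, whose outcomes project to outcomes of $s$. Conversely, let $s'$ be a profile in $M'$, used from $v$. Lift the continuations of $\pi v$ step by step, using the tags prescribed by $s'$ if $1\in\Gamma$, and 0 otherwise. Following $s'$ on the lifts gives a profile in $M$ whose outcomes lift to outcomes of $s'$.

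For every $v$ in $M'$ at which $\chi$ fails, choose a pair of plays which refutes $\chi$ at $\pi v$. Lift them to $x_v,y_v\in R(v)$ with the tags $1,0,0,\ldots$ and $2,0,0,\ldots$, respectively. Redefine $p,q,r$ to hold only as follows: $p$ holds one step after $v$ on $x_v$, $q$ holds one step after $v$ on $y_v$, and $r$ holds at all the later steps of both.

A finite play lies beyond the starting point of at most one of these lifts, as its last nonzero tag identifies the lift. Hence $x_v$ and $y_v$ are the only plays which satisfy $\hat p$ and $\hat q$ at $v$, respectively. So $\mathsf G\,\mathrm{Wit}(\chi)$ holds, and $\varphi$ still fails. ⊣

**Related Work on Rules with Fresh Atoms** Such rules go back to [Gab81], and were used for non-temporal operators like ours in [BTV07, IV12]. A remark left in the arXiv source file of [Gue20] anticipates the need for one, and notes the difficulty that atoms denote sets of states rather than plays. We overcome it by sending different witnesses in different directions, a device known from [ES84].

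## 3 Reasoning with Arbitrary Preferences

Assume that $\nvdash\neg\varphi$. Let $\varphi'$ be the conjunction of $\varphi$ and $\mathsf G\,\mathrm{Wit}(\chi)$ for all the preference subformulas $\chi$ of $\varphi$, with three fresh atoms for each $\chi$. Repeated use of W shows that $\nvdash\neg\varphi'$.

Let $Cl$ consist of the subformulas of $\varphi'$. Let $Ax$ be the conjunction of the finitely many instances of A1–A5 in which each of $\alpha,\beta,\gamma,\delta$ is a member of $Cl$, a type $t$, or $\ominus t$. Since $\vdash\mathsf G Ax$, the formula $\neg(\varphi'\wedge\mathsf G Ax)$ is not an instance of a base validity. Hence $\varphi'\wedge\mathsf G Ax$ holds somewhere in a CGM $M$, if preference formulas are read as atoms. We write $\Vdash$ for this reading and compute types with respect to it. Lemma 1 still applies.

Fix a player. For $x,y\in R(v)$, write $x\prec_vy$ if $v\Vdash tp_v(x)\prec tp_v(y)$, and define $\lhd_v$ and $\unlhd_v$ in the same way. Then $\unlhd_v$ is reflexive and contains $\lhd_v$. For $u\sqsubseteq v$ and $x,y\in R(v)$,

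$$x\prec_uy\text{ implies }x\prec_vy,\qquad x\lhd_vy\text{ implies }x\lhd_uy.\tag{1}$$

Indeed, if $v$ is a successor of $u$, then Lemma 1 gives $v\Vdash\forall(tp_v(x)\Rightarrow\ominus tp_u(x))$, and similarly for $y$. So A5 and A4 carry both $\prec$ and $\nprec$ from $u$ to $v$.

A *chain* is a sequence $x_0\prec_{v_1}x_1\prec_{v_2}\cdots\prec_{v_n}x_n$ with $n\ge1$. We use the following observation.

(∗) If one end of a step $x\prec_vy$ is in $R(u)$, and $v$ is not a proper prefix of $u$, then $u\sqsubseteq v$ and both ends are in $R(u)$.

In particular, if $w$ is a shortest $v_j$, then the whole chain lies in $R(w)$.

**Lemma 4** *Let a chain have $x_0,x_n\in R(u)$. Then*

*(a) $x_0\prec_ux_n$, provided that $v_1,v_n\sqsubseteq u$;*

*(b) $x_0\lhd_ux_n$.*

**Proof:** We use induction on $n$. By the hypothesis about (b) and reflexivity, the ends of a shorter, possibly empty, part of the chain are related by $\unlhd_w$ whenever both are in $R(w)$.

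(a) For $n=1$ use (1). Let $n>1$, and assume $v_1\sqsubseteq v_n=w$, the case $v_n\sqsubseteq v_1$ being symmetric. Let $l<n$ be greatest such that $v_l\sqsubseteq w$. By (∗), $x_{n-1},\ldots,x_l\in R(w)$. Also $x_0\in R(u)\subseteq R(w)$. The induction hypothesis gives
$$x_0\prec_wx_l\unlhd_wx_{n-1}\prec_wx_n.$$
Now apply A2 and (1).

(b) Suppose first that some $v_j$ is a prefix of $u$. Let $j$ and $l$ be the least and the greatest such indices. By (∗), $x_{j-1},x_l\in R(u)$. By (a) and the induction hypothesis,
$$x_0\unlhd_ux_{j-1}\prec_ux_l\unlhd_ux_n,$$
and A3 applies. Otherwise all the $v_j$ extend $u$, by (∗). The previous case gives $x_0\lhd_wx_n$ for a shortest $v_j=w$, and (1) completes the proof. ⊣

**Theorem 5 (relative completeness)** *A state formula of $\mathrm{ATL}^*_<$ is valid on the models with arbitrary strict partial orders iff it is derivable over ATL\* with past. The same holds for $\mathrm{CTL}^*_<$ over CTL\* with past.*

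**Proof:** By Lemma 3, it suffices to satisfy $\varphi$ as above. For each player, put $x<y$ iff some chain leads from $x$ to $y$. This relation is transitive. Suppose that a chain is closed, and rotate it so that $w=v_1$ is shortest. Then $x_0\prec_wx_1\unlhd_wx_0$, by Lemma 4(b) or reflexivity, contrary to A1. So $<$ is a strict partial order.

Let $\alpha,\beta\in Cl$ and $v\Vdash\alpha\,\sigma\,\beta$, and let $x,v\Vdash\alpha$ and $y,v\Vdash\beta$. By A4, $v\Vdash tp_v(x)\,\sigma\,tp_v(y)$. If $\sigma$ is $\prec$, then $x<y$ by definition. If $\sigma$ is $\nprec$, then $x<y$ fails by Lemma 4(b).

Next, let $\chi=\alpha\,\sigma\,\beta$ be a subformula of $\varphi$ with $v\nVdash\chi$. Then $\mathrm{Wit}(\chi)$ supplies $x,y$ such that $x,v\Vdash\alpha\wedge\hat p$ and $y,v\Vdash\beta\wedge\hat q$, and it gives $v\Vdash\hat p\,\bar\sigma\,\hat q$. By the previous paragraph, the pair $x,y$ violates the condition for $\sigma$.

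By induction on subformulas, $\Vdash$ and $\models$ therefore agree on $\varphi$. ⊣

## 4 Encoding Preferences by Scales

In Sections 4–7, $\varphi$ is a $\mathrm{CTL}^*_<$ formula of length $\ell$, written with $\exists$ as its path quantifier. Players who do not occur in $\varphi$ are given the empty order.

**Normal models** The following normal form extends that of [ES84]. For every subformula $\chi$ of $\exists\Diamond\varphi$ of the form $\exists\alpha$ or $\alpha\,\sigma\,\beta$, take a fresh atom $q_\chi$ and two *directions* $d_\chi,e_\chi$. Let $\alpha^\circ$ result from replacing the maximal such subformulas of $\alpha$ by their atoms. Let $D$ consist of these directions and one more, $0$.

A *labelling* assigns values to the atoms of $\varphi$ and to the $q_\chi$ at the nodes of the tree $D^*$. We regard it as a CGM in which player 1 chooses the direction. Every $d\in D$ also serves as an atom, which holds at the nodes ending in $d$. Then $\hat d=\bigcirc(d\wedge\bigcirc\Box0)$ holds at $v$ just on the play $vd0^\omega$.

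Let $\Psi$ be the conjunction of $(\exists\Diamond\varphi)^\circ$ and the PLTL formulas

$$\begin{array}{ll}
\Box\big((\alpha^\circ\Rightarrow q_\chi)\wedge(q_\chi\wedge\hat d_\chi\Rightarrow\alpha^\circ)\big)&\text{for }\chi=\exists\alpha,\\[2pt]
\Box\big(\neg q_\chi\Rightarrow(\hat d_\chi\Rightarrow\alpha^\circ)\wedge(\hat e_\chi\Rightarrow\beta^\circ)\big)&\text{for }\chi=\alpha\,\sigma\,\beta.
\end{array}$$

The *constraints* are the formulas
$$(q_\chi\wedge\alpha^\circ)\ \sigma\ \beta^\circ\quad\text{and}\quad(\neg q_\chi\wedge\hat d_\chi)\ \bar\sigma\ \hat e_\chi\qquad\text{for }\chi=\alpha\,\sigma\,\beta.$$
A *normal model* is a labelling with orders $<_i$ in which all plays satisfy $\Psi$ at the root, and the constraints hold at all nodes.

**Lemma 6** *Every normal model satisfies $\varphi$ at some node. If $\varphi$ has a model (of finite index), then it has a normal model (of finite index).*

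**Proof:** In a normal model, $q_\chi\Leftrightarrow\chi$ holds everywhere, by induction on $\chi$. This gives the first claim.

Let $M$ be a model of $\varphi$. We assign an infinite play $g(v)$ of $M$ to every $v\in D^*$, and write $f(v)$ for its prefix with $|v|$ moves. Let $g(\varepsilon)$ be arbitrary and $g(v0)=g(v)$. For $d\neq0$, choose $g(vd)\in R(f(v))$ subject to two requirements. If $\chi=\exists\alpha$ holds at $f(v)$, then $g(vd_\chi)$ witnesses it. If $\chi=\alpha\,\sigma\,\beta$ fails at $f(v)$, then the pair $g(vd_\chi),g(ve_\chi)$ refutes it.

The map $f$ extends to infinite plays, and $f(vd0^\omega)=g(vd)$. At $v$, give the atoms of $\varphi$ their values at $f(v)$, and give $q_\chi$ the value of $\chi$ at $f(v)$. Put $x<_iy$ iff $f(x)<_if(y)$, which preserves finite index. Then $x,v\models\alpha^\circ$ iff $f(x),f(v)\models\alpha$. Hence $\Psi$ and the constraints hold. ⊣

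From now on, $Cl$ consists of the subformulas of $\Psi$ and of the operands of the constraints. The set $T$ of all types has size $2^{O(\ell)}$.

**Scales and ratings** A *scale* is a set with a partial order $\le$ and an irreflexive relation ${\ll}\subseteq{\le}$ such that $a\le b\ll c\le d$ implies $a\ll d$.

Fix a labelling and a player. A *rating* in a scale $Q$ gives, for every node $v$, a set $T_v\subseteq T$ and maps $lo_v,hi_v:T_v\to Q$ which satisfy R1 and R2 below. We write $lo_k(x)$ for $lo_{x|k}(tp_{x|k}(x))$, and similarly $hi_k(x)$.

(R1) For all $x$ and $k$, $tp_{x|k}(x)\in T_{x|k}$ and $lo_k(x)\le lo_{k+1}(x)\le hi_{k+1}(x)\le hi_k(x)$.

(R2) Let $\alpha\,\sigma\,\beta$ be a constraint of the player, $s,t\in T_v$, $\alpha\in s$ and $\beta\in t$. If $\sigma$ is $\prec$, then $hi_v(s)\ll lo_v(t)$. If $\sigma$ is $\nprec$, then $lo_v(s)\ll hi_v(t)$ fails.

Informally, $lo_v(t)$ and $hi_v(t)$ are the infimum and the supremum of the continuations of $v$ of type $t$. If $Q$ is finite, then $lo_k(x)$ has an eventual value $lo_\infty(x)$.

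**Lemma 7** *A strict partial order which satisfies the player's constraints at all nodes exists iff a rating exists. If the order has finite index, then the scale can be chosen finite. For a rating in a finite scale, the relation $lo_\infty(x)\ll lo_\infty(y)$ is such an order.*

**Proof:** Given a rating, put $x<y$ iff $hi_j(x)\ll lo_k(y)$ for some $j,k$. By R1, $lo_j(x)\le hi_k(x)$ for all $j,k$. Hence $<$ is transitive and irreflexive, and for every $n$,

$$hi_n(x)\ll lo_n(y)\ \Longrightarrow\ x<y\ \Longrightarrow\ lo_n(x)\ll hi_n(y).$$

By R2 the constraints hold. In a finite scale, the strict partial order $lo_\infty(x)\ll lo_\infty(y)$ satisfies the same implications, because $lo_n(x)\le lo_\infty(x)\le hi_n(x)$.

Conversely, given an order, let $P$ be the poset of its indiscernibility classes. For nonempty $S\subseteq P$, with $U$ ranging over the upward closed subsets of $P$, put
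$$S^-=\{U:S\subseteq U\},\qquad S^+=\{U:S\cap U\ne\emptyset\}.$$
Write $S<S'$ if every member of $S$ is strictly below every member of $S'$. We have three facts.

1. $S'\subseteq S$ implies $S^-\subseteq S'^-\subseteq S'^+\subseteq S^+$.
2. $S<S'$ implies $S^+\subseteq S'^-$.
3. $S^-\subseteq S'^+$ implies that some member of $S$ is below or equal to some member of $S'$. To see this, take the upward closure of $S$ for $U$.

Let $Q$ consist of all the $S^-$ and $S^+$, ordered by inclusion. Put $a\ll b$ iff $a\subseteq S^+$ and $S'^-\subseteq b$ for some $S<S'$. By 2, ${\ll}\subseteq{\le}$, and by 3, $\ll$ is irreflexive. So $Q$ is a scale, and it is finite if $P$ is.

Let $T_v=\{tp_v(x):x\in R(v)\}$. For $t\in T_v$, let $S$ be the set of the classes of the plays of type $t$ at $v$, and put $lo_v(t)=S^-$ and $hi_v(t)=S^+$. R1 follows from Lemma 1 and fact 1. R2 is immediate for $\prec$. If $lo_v(s)\ll hi_v(t)$, then two uses of fact 3 give a play of type $s$ at $v$ which is strictly below one of type $t$. This proves R2 for $\nprec$. ⊣

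## 5 Collapsing Trees of Scales

A *tree of scales of width $m$* is a family $\langle B_v:v\in D^*\rangle$ of scales, called *bags*, each with at most $m$ elements. We require that the nodes whose bags contain any given element form a connected set, and that adjacent bags induce the same relations on their intersection. Consequently, any two bags agree on their intersection.

A *thread* along a finite or infinite downward path $v_0,v_1,\ldots$ is a sequence $a_j\in B_{v_j}$ such that $a_j\in B_{v_{j+1}}$ whenever $v_{j+1}$ exists, and either always $a_j\le a_{j+1}$ or always $a_j\ge a_{j+1}$. A *change* is a $j$ such that $a_j\ne a_{j+1}$.

**Lemma 8** *Let $B$ be the union of a tree of scales of width $m$.*

*(a) There is a scale on $B$ which induces the given scale on every bag.*

*(b) Suppose that every thread has at most $h$ changes. Then there is a map $\eta$ from this scale to a finite scale which preserves $\le$ and $\ll$, and such that $\eta(a)\ll\eta(b)$ implies $a\ll b$ whenever $a$ and $b$ share a bag. The size of the finite scale is bounded by an elementary function of $m$ and $h$.*

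**Proof:** Let $top(a)$ be the shortest node whose bag contains $a$. Enumerate $B$ by nondecreasing $|top(a)|$, and call earlier elements *older*. By connectedness,

$$\text{if }b\text{ is older than }a\text{ and shares a bag with it, then }b\in B_{top(a)}.\tag{2}$$

(a) Draw an edge $a\to b$ if $a\ne b$ and $a\le b$ in some bag. Call it *strong* if $a\ll b$ there.

Suppose that a walk contains $a\to c\to b$, with $c$ younger than both $a$ and $b$. By (2), all three are in one bag, and $a\neq b$ by antisymmetry. So the two edges can be replaced by $a\to b$, which is strong if either of them is. Hence every walk can be shortened to a *peak*, that is, a walk which first goes to ever older elements and then to ever younger ones. Either part may be empty. The shortening retains the ends, and the presence of a strong edge.

We claim that if a peak leads from $a$ to $b$, and $a,b$ share a bag, then $a\le b$ in that bag, and $a\ll b$ if the peak has a strong edge. This is trivial for length 0. Otherwise assume, by symmetry, that $b$ is not younger than $a$. Then the second element $c$ of the peak is older than $a$. By (2), $a,b,c\in B_{top(a)}$. Apply the induction hypothesis to the peak from $c$ to $b$, and compose in this bag.

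On $B$, put $a\le b$ if there is a walk from $a$ to $b$, and $a\ll b$ if there is one with a strong edge. By the claim, these relations induce the given ones on the bags. In particular, $\ll$ is irreflexive and no edge lies on a closed walk. So $B$ is a scale.

(b) *Step 1: each part of a peak has fewer than $L=m(h+1)$ edges.* List the part as $c_0,\ldots,c_n$, from the youngest to the oldest. By (2), $c_{j+1}\in B_{top(c_j)}$. So the distinct nodes $top(c_j)$ form a sequence $u_1\sqsubset\cdots\sqsubset u_r$, and $n+1\le rm$.

Let $b_s$ be the youngest $c_j$ with top $u_s$. For $s<r$, its predecessor in the list has top $u_{s+1}$. Hence $b_s$ belongs to all the bags from $u_s$ to $u_{s+1}$. At each node $v$ from $u_1$ to $u_r$, take $b_s$ for the greatest $s$ such that $u_s\sqsubseteq v$. By (a) this is a thread, and it has $r-1$ changes. So $r\le h+1$ and $n<L$.

*Step 2: a colouring.* Let $N(a)$ consist of $a$ and the older elements of $B_{top(a)}$. Let $N^j(a)$ be the $j$-fold iterate, so that $|N^j(a)|\le m^j$. We show that

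$$\text{if }z,z'\in N^j(a)\text{ and }z'\text{ is older than }z,\text{ then }z'\in N^j(z).\tag{3}$$

Take $a=c_0,\ldots,c_j=z'$ with $c_{k+1}\in N(c_k)$. Let $c_k$ be the first member which is older than $z$; then $k\ge1$. All the tops involved are prefixes of $top(a)$, so
$$top(c_k)\sqsubseteq top(z)\sqsubseteq top(c_{k-1}).$$
As $c_k$ belongs to the bags of the two outer nodes, it belongs to $B_{top(z)}$. So $c_k\in N(z)$, and (3) follows.

Colour $B$ in the order of its enumeration with $K=m^{L+1}$ colours, giving each $z$ a colour different from those of the other members of $N^{L+1}(z)$. By (3), the colouring is injective on every $N^{L+1}(c)$. If $a$ and $b$ share a bag and $c$ is the younger one, then $a,b\in N(c)$. Hence

$$\text{the colouring is injective on }N^L(a)\cup N^L(b)\text{ whenever }a,b\text{ share a bag.}\tag{4}$$

*Step 3: signatures.* The signature $sg(a)$ consists of two sets: the colours of the $z\in N^L(a)$ with $a\le z$, and the colours of the $z\in N^L(a)$ with $a\ll z$. We show that

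$$\text{if }a,b\text{ share a bag, }sg(a')=sg(a)\text{ and }a'\ll b,\text{ then }a\ll b.\tag{5}$$

Take a peak from $a'$ to $b$ with a strong edge, and let $z'$ be its oldest element. By Step 1 and (2), $z'\in N^L(a')\cap N^L(b)$. We have $a'\le z'\le b$, with $\ll$ in at least one place. Since the signatures are equal, some $z\in N^L(a)$ has the colour of $z'$ and satisfies $a\le z$, and even $a\ll z$ in case $a'\ll z'$. By (4), $z=z'$. Hence $a\ll b$.

*Step 4: the finite scale.* Put
$$H(b)=\{sg(a):a\le b\},\qquad H'(b)=\{sg(a):a\ll b\},\qquad\eta(b)=\langle H(b),H'(b)\rangle.$$
Order the image of $\eta$ by componentwise inclusion, and put $\eta(a)\ll\eta(b)$ iff $H(a)\subseteq H'(b)$. This relation is closed under composition with $\le$ on both sides. It is contained in $\le$ because $H'(c)\subseteq H(c)$ for all $c$. The scale laws in $B$ entail that $\eta$ preserves $\le$ and $\ll$.

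Let $a,b$ share a bag and $\eta(a)\ll\eta(b)$. Then $sg(a)\in H'(b)$, and $a\ll b$ by (5). The case $a=b$ shows that $\ll$ is irreflexive on the image. So the image is a scale, with at most $4^{4^K}$ elements. ⊣

**Related Work on the Techniques** Step 2 is an argument about weak colouring numbers [KY03]. Signatures built from such colourings were used in [JMOW19] to bound the dimension of posets of bounded height, and Step 3 adapts that idea. Tracking infima and suprema along a tree appears, for linear orders, in [TZ22]. In Section 7 we pass from a condition on infinite chains to a uniform bound by means of regularity, as is done for CTL\* with integer constraints, cf. [DQ23].

## 6 Deciding Satisfiability with Arbitrary Preferences

We use games in which Builder announces a letter at the root of $D^*$, Spoiler chooses a direction, Builder announces a letter at the resulting node, and so on. A strategy for Builder is thus an assignment of letters to nodes. We rely on two standard facts.

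(F1) For a finite subformula-closed set $Cl$ of PLTL formulas, one can construct a Büchi automaton with $2^{O(|Cl|)}$ states which accepts every word, and whose accepting runs mark each position with its true type [LPZ85].

(F2) Let the plays lost by Builder be recognised by a nondeterministic Büchi automaton with $n\ge 2$ states, over $a\ge2$ pairs of a direction and a letter. Then the winner can be computed in time $a^{n^{O(1)}}$. If Builder wins, then a Moore machine with $a^{n^{O(1)}}$ states computes a winning strategy. This follows from determinisation [Pit07] and the positional solution of parity games [Zie98].

**The game $\mathcal G$** Let $m=4|T|$. The letter at $v$ consists of the label of $v$ and, for every player who occurs in $\varphi$,

- a scale $B_v$ on a subset of $\{1,\ldots,m\}$;
- a set $T_v\subseteq T$ and maps $lo_v,hi_v:T_v\to B_v$ which satisfy R2;
- a partial injection $\rho_v$ from $\{1,\ldots,m\}$ to $B_v$, which is ignored at the root.

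Builder wins along $x$ if the following hold, the last two for every such player.

(G1) $x$ satisfies $\Psi$.

(G2) For consecutive nodes $u,v$ of $x$, $\rho_v$ is an isomorphism between induced substructures of $B_u$ and $B_v$, and its domain includes the values of $lo_u$ and $hi_u$.

(G3) R1 holds for $x$, with $lo_k(x)$ and $hi_k(x)$ transported to $B_{x|k+1}$ by $\rho_{x|k+1}$.

Given a winning strategy, gluing disjoint copies of the $B_v$ along the $\rho_v$ yields a tree of scales of width $m$ for every player.

**The game $\mathcal G_{\rm fin}$** This game has one more winning condition.

(G4) For every player, every infinite thread along a suffix of $x$ has finitely many changes.

**Lemma 9** *Both games can be solved in time $2^{2^{O(\ell)}}$, and Builder needs only Moore machines of that size. If $\varphi$ has a model, then Builder wins $\mathcal G$. If it has a model of finite index, then Builder wins $\mathcal G_{\rm fin}$.*

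**Proof:** There are $2^{2^{O(\ell)}}$ letters. By F2, it suffices to detect the failure of each condition with $2^{O(\ell)}$ states, after guessing the player concerned. For G1 use F1. For G2, guess at most two offending indices and remember their status for one step. For G3, use F1 and remember the indices of $lo_k(x)$ and $hi_k(x)$. For G4, guess a thread, keeping its current index and whether it ascends or descends, and accept if it changes infinitely often.

Given a model, Lemmas 6 and 7 yield a labelling which satisfies $\Psi$ and, for each player, a rating in a scale $Q$. Let $B_v$ be the substructure of $Q$ on the values of $lo$ and $hi$ at $v$ and at its parent, suitably numbered. Let $\rho_v$ match equal elements of $Q$. This strategy satisfies G1–G3. For a model of finite index, $Q$ is finite. Threads are then monotone sequences in $Q$, so G4 holds too. ⊣

A Moore machine which computes a strategy can be made to remember the last direction. It is then a finite CGM whose plays correspond bijectively to those of $D^*$.

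**Theorem 10 (arbitrary preferences)** *Satisfiability of $\mathrm{CTL}^*_<$ formulas on the models with arbitrary strict partial orders is 2EXPTIME-complete. Every satisfiable formula of length $\ell$ has a model whose CGM has $2^{2^{O(\ell)}}$ states.*

**Proof:** Let a Moore machine win $\mathcal G$. By Lemma 8(a), its output gives a rating for every player. By Lemma 7, its labelling extends to a normal model, and Lemma 6 applies. Together with Lemma 9, this proves the upper bound and the bound on the CGM. Satisfiability is 2EXPTIME-hard already for CTL\* [VS85]. ⊣

## 7 Reasoning with Finitely Many Unknown Objectives

**Theorem 11 (finite systems of objectives)** *For a $\mathrm{CTL}^*_<$ formula $\varphi$, the following are equivalent:*

1. *$\varphi$ has a model of finite index;*
2. *Builder wins $\mathcal G_{\rm fin}$;*
3. *$\varphi$ has a model with a finite CGM and a finite system of objectives, which may use atoms not occurring in $\varphi$.*

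*Deciding these conditions is 2EXPTIME-complete.*

**Proof:** Clearly 3 implies 1, and 1 implies 2 by Lemma 9.

Assume 2, and let a Moore machine with $n$ states win. We claim that no thread of the resulting trees of scales has more than $nm$ changes. Otherwise, two positions of the thread which immediately follow changes have the same machine state and the same index of the thread's element. Repeat the directions between these two positions forever. This gives a play along which the same segment of the thread repeats, with a change in every repetition, contrary to G4.

So Lemma 8(b) applies with $h=nm$. Composing a player's rating with $\eta$ preserves R1 and the $\prec$ part of R2. It also preserves the $\nprec$ part, because $lo_v(s)$ and $hi_v(t)$ share a bag. Hence every player $i$ has a rating in a finite scale $Q_i$, of size elementary in $\ell$.

These ratings need not be computed by a finite machine. Therefore consider a third game, in which Builder announces a label and, for every player, $T_v$ and maps $lo_v,hi_v:T_v\to Q_i$ which satisfy R2. Builder wins if $\Psi$ and R1 hold along the play. We have just obtained a winning strategy. By F1 and F2, some Moore machine of elementary size wins too.

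Regard this machine as a CGM, and order its plays by $lo_\infty(x)\ll lo_\infty(y)$ for each player. By Lemmas 7 and 6, this is a model of $\varphi$. Name each state $s$ by a fresh atom $r_s$, and let $T_s$ and $lo_s$ be its output for player $i$. For $a\in Q_i$, the plays with $lo_\infty(x)=a$ are defined by

$$\Diamond\Box\bigvee\{r_s\wedge t\ :\ t\in T_s,\ lo_s(t)=a\}.\tag{6}$$

At the beginning of time, every PLTL formula is equivalent to an LTL formula [Gab87]. Every indiscernibility class is a union of some of the finitely many sets (6). This proves 3.

The upper bound follows from Lemma 9. The lower bound is again that of CTL\*, since empty orders have finite index. ⊣

For atoms $r_1,\ldots,r_k$ and $J\subseteq\{1,\ldots,k\}$, put

$$\theta_J=\bigwedge_{j\in J}\Box\Diamond r_j\wedge\bigwedge_{j\notin J}\neg\Box\Diamond r_j,\qquad \mathrm{Fin}_k=\bigwedge_{i\in\Sigma}\ \bigwedge_{J,J'}\big((\theta_J\prec_i\theta_{J'})\vee(\theta_J\nprec_i\theta_{J'})\big).$$

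**Corollary 12 (relative completeness)** *There is an elementary function $\kappa$ such that the system of Section 2, with the rule below added, derives exactly the $\mathrm{CTL}^*_<$ formulas which are valid on the models with finite systems of objectives.*

*(F) From $\mathsf G\,\mathrm{Fin}_k\Rightarrow\varphi$ infer $\varphi$, provided that $k\ge\kappa(|\varphi|)$ and $r_1,\ldots,r_k$ do not occur in $\varphi$.*

**Proof:** By Theorem 11, we may consider validity on the models of finite index instead. Suppose that $\neg\varphi$ has such a model. Take the CGM constructed for it in the proof of Theorem 11, and form its product with deterministic parity automata for the formulas (6). The plays and the orders are unaffected. The number of states is at most $\kappa(|\varphi|)$ for a fixed elementary function $\kappa$.

Name the states by $r_1,r_2,\ldots$, and let any remaining $r_j$ be false. The set of the states which a play visits infinitely often now determines its value $lo_\infty$ for every player. Hence $\mathsf G\,\mathrm{Fin}_k$ holds, and the premise of F fails in a model of finite index. With Lemma 3, this proves soundness.

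Conversely, every model of $\mathsf G\,\mathrm{Fin}_k$ has finite index, because plays which satisfy the same $\theta_J$ are indiscernible. So, if $\varphi$ is valid on the models of finite index, then $\mathsf G\,\mathrm{Fin}_k\Rightarrow\varphi$ is valid on all models. It is derivable by Theorem 5, and F yields $\varphi$. ⊣

**Propositional quantification** Consider quantifiers which vary the values of an atom on finite plays and leave the orders fixed. With given objectives, preference can still be eliminated in their presence [Gue25]. With unknown preferences the situation is different.

**Proposition 13** *For $\mathrm{CTL}^*_<$ with these quantifiers, satisfiability on all models is undecidable, and validity on the models with finite systems of objectives is not recursively enumerable.*

**Proof:** The formula $\exists\Box p\wedge\forall q\,(\exists\Box(p\wedge q)\Rightarrow\forall(\Box p\Rightarrow\Box q))$ states that exactly one continuation satisfies $\Box p$. So we can quantify over single continuations, and compare them using $\Box p\prec\Box p'$. Let four atoms, read at the next step, divide continuations into sorts 1–4. For $x,y$ of sort 1, let $E(x,y)$ state that there are $x',e,y'$ of sorts 2, 3, 4 such that $x<x'$, $e<x'$, $e<y'$ and $y<y'$. Requiring sort 1 to be nonempty, we obtain a translation of the equality-free first order sentences about a binary relation $E$.

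Every countable directed graph arises in this way. Take elements $x,x_2,x_4$, of sorts 1, 2, 4, with $x<x_2$ and $x<x_4$ for each vertex $x$. Add an element of sort 3 below $x_2$ and $y_4$ for each edge $\langle x,y\rangle$. Let the initial state lead to one sink per element. If the graph is finite, then naming the sinks gives a finite system of objectives.

Conversely, every model of a translated sentence defines a graph which satisfies the sentence. If the model has finite index, then identifying indiscernible vertices gives a finite graph which satisfies the same equality-free sentences. For such sentences, satisfiability is undecidable and finite unsatisfiability is not recursively enumerable [BGG97]. ⊣

## Concluding Remarks

We have separated the logic of arbitrary preferences on plays from that of finite systems of objectives. Over CTL\* with past, we have axiomatised both and shown that neither is harder to decide than CTL\* itself. The axiomatisation for arbitrary preferences also applies over ATL\* with past. We have not determined the complexity for $\mathrm{ATL}^*_<$. We also leave open whether rule F, whose size condition comes from our model construction, can be replaced by finitely many axiom schemata.

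## References

[AHK02] R. Alur, T. Henzinger, O. Kupferman. Alternating-time temporal logic. *J. ACM* 49(5), 2002.

[BGG97] E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.

[BTV07] P. Balbiani, T. Tinchev, D. Vakarelov. Dynamic logics of the region-based theory of discrete spaces. *J. Appl. Non-Class. Logics* 17(1), 2007.

[DQ23] S. Demri, K. Quaas. Constraint automata on infinite data trees: from CTL(Z)/CTL\*(Z) to decision procedures. arXiv:2302.05327, 2023.

[ES84] E. A. Emerson, A. P. Sistla. Deciding full branching time logic. *Information and Control* 61(3), 1984.

[Gab81] D. Gabbay. An irreflexivity lemma with applications to axiomatizations of conditions on tense frames. In *Aspects of Philosophical Logic*, Reidel, 1981.

[Gab87] D. Gabbay. The declarative past and imperative future. In *Temporal Logic in Specification*, LNCS 398, 1987.

[Gue20] D. P. Guelev. Reasoning about temporary coalitions and LTL-definable ordered objectives in infinite concurrent multiplayer games. arXiv:2011.03724, 2020.

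[Gue25] D. P. Guelev. On qualitative preference in alternating-time temporal logic with strategy contexts. arXiv:2502.13436, 2025, revised 2026.

[IV12] N. Ivanov, D. Vakarelov. A system of relational syllogistic incorporating full Boolean reasoning. *J. Logic, Language and Information* 21(4), 2012.

[JMOW19] G. Joret, P. Micek, P. Ossona de Mendez, V. Wiechert. Nowhere dense graph classes and dimension. *Combinatorica* 39, 2019. arXiv:1708.05424.

[KY03] H. A. Kierstead, D. Yang. Orderings on graphs and game coloring number. *Order* 20, 2003.

[LPZ85] O. Lichtenstein, A. Pnueli, L. Zuck. The glory of the past. In *Logics of Programs*, LNCS 193, 1985.

[Pit07] N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science* 3(3), 2007.

[TZ22] S. Toruńczyk, T. Zeume. Register automata with extrema constraints, and an application to two-variable logic. *Logical Methods in Computer Science* 18(1), 2022. arXiv:2101.03866.

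[VS85] M. Y. Vardi, L. Stockmeyer. Improved upper and lower bounds for modal logics of programs. In *STOC*, 1985.

[vW63] G. H. von Wright. *The Logic of Preference*. Edinburgh University Press, 1963.

[Zie98] W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science* 200, 1998.
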